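# Normalized Task Balancing Is Either Exponential or Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Balanced Multi-Task Learning (BMTL) framework of Liang and Zhang transforms each task loss $L_i$ by a function $h$, which gives task $i$ the weight $h'(L_i)$. Task weights are customarily normalized to have a fixed sum. We ask which transformations tolerate this normalization under weight decay. Exponential and affine transformations still give a gradient flow. For every other transformation, training is dynamically universal: two smooth, strongly convex losses can make it reproduce any flow without fixed points on a compact manifold, exactly up to speed, on an attracting invariant set. Chaos and Turing machines are special cases. The same holds for every smooth normalized rule whose weights can change when a constant is added to all losses. For linear least squares with weights proportional to the losses, we find a sharp threshold. Training always converges with at most four tasks, while five tasks can simulate any differential equation confined to a ball, to any accuracy and for all time.

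## 1. Introduction

Multi-task learning (Caruana, 1997) trains one model on several tasks. Since some tasks are harder than others, many methods adjust the weight of each task as training proceeds.

Weights computed from the losses arise in two ways. The transformation approach, represented by the BMTL framework (Liang & Zhang, 2020), fixes an objective and lets the chain rule produce the weights. Liang and Zhang use an exponential transformation and suggest polynomials with nonnegative coefficients as alternatives. The normalized weighting approach (Chen et al., 2018; Liu et al., 2019; Kirchdorfer et al., 2024) computes a score for each task and divides by the sum of the scores, which keeps the scale of the update under control.

It is natural to combine the two by normalizing the BMTL weights, and this looks harmless. Without a regularizer, it changes only the speed of training. With weight decay, it makes one scalar, the effective strength of the decay, depend on the losses. For convex losses, every fixed value of that scalar gives exponential convergence.

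In this paper, we show that this scalar feedback can produce arbitrary dynamics unless the transformation is exponential or affine. The failure needs only two strongly convex tasks and involves neither sampling noise nor large steps. We also give two-parameter examples that cycle from every initialization but one. Finally, for the quadratic transformation, we determine exactly how many tasks ridge regression needs to become universal.

## 2. Preliminaries

There are $m\ge2$ tasks with smooth losses $L_i:\mathbb R^D\to(0,\infty)$ of shared parameters $\Theta$. Smooth means $C^\infty$. We write $L=(L_1,\dots,L_m)$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, and $|\cdot|$ is the Euclidean norm.

The losses are *admissible* if $C_1I\preceq\nabla^2L_i\preceq C_2I$ everywhere for some constants $0<C_1\le C_2$. A *least-squares loss* is a positive polynomial of degree at most two. Such a polynomial is a sum of squares of affine functions, so it is the square loss of a linear model on a finite dataset.

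The regularizer is $\frac\lambda2|\Theta|^2$, where $\lambda>0$ is arbitrary and fixed.

### 2.1. The Transformation Approach

The BMTL framework solves
$$\min_\Theta\ \sum_{i=1}^m h(L_i(\Theta))+\frac\lambda2|\Theta|^2. \tag{1}$$
Liang and Zhang require $h$ and $h'$ to be increasing, and they show that problem (1) is then convex for convex losses. We assume only that $h$ is smooth with $h'>0$ on $(0,\infty)$.

### 2.2. The Normalized Weighting Approach

A *rule* is a smooth map $w:(0,\infty)^m\to(0,\infty)^m$ with $\sum_iw_i=1$. The weights are held fixed during backpropagation, so training follows
$$\dot\Theta=V(\Theta),\qquad V=-\sum_{i=1}^m w_i(L)\nabla L_i-\lambda\Theta, \tag{2}$$
or its discretization $\Theta_{t+1}=\Theta_t+\tau_tV(\Theta_t)$. Normalizing to another constant only rescales $\lambda$ and time. The normalized BMTL rule is
$$w_i(\ell)=\frac{h'(\ell_i)}{\sum_jh'(\ell_j)}. \tag{3}$$

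A rule is *shift-invariant* if $w(\ell+s\mathbf 1)=w(\ell)$ for all $\ell$ and all $s>0$. Equivalently, its Jacobian satisfies $Dw(\ell)\mathbf 1=0$ everywhere.

## 3. Normalized Balanced Multi-Task Learning

We first identify the harmless transformations. We then show that all others are universal, treat linear models, and compare with earlier work. Proofs are in the appendix.

### 3.1. Analysis of Shift-Invariant Rules

The first result is elementary. Its characterization of the exponential is the classical one of constant absolute risk aversion (Pratt, 1964).

**Theorem 1.** *Rule (3) is shift-invariant if and only if $h'(z)=Ce^{\kappa z}$ for some $C>0$ and $\kappa\in\mathbb R$. In that case, (2) is the gradient flow of $U(L)+\frac\lambda2|\Theta|^2$ for a function $U$ that depends only on the rule. When $m=2$, every shift-invariant rule has such a function $U$.*

For $h(z)=e^{z/T}$, the function $U$ is the soft maximum $T\ln\sum_ie^{\ell_i/T}$. On convex losses the objective is then strongly convex, so training converges exponentially.

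### 3.2. Universality

A gradient flow has no periodic orbit. Our main result shows that, once shift-invariance fails, every kind of recurrent behavior occurs.

**Theorem 2.** *Let $w$ be a rule for $m\ge2$ tasks that is not shift-invariant. Let $X$ be a smooth, nowhere-zero vector field on a compact $k$-dimensional manifold $M$ without boundary. Then there are admissible losses on $\mathbb R^{8k+5}$, a smooth embedding $\iota:M\to\mathbb R^{8k+5}$, and a smooth function $\varsigma:M\to(0,\infty)$ with the following properties.*

*(a) $V(\iota(\xi))=\varsigma(\xi)\,d\iota(X(\xi))$ for all $\xi\in M$.*

*(b) Every trajectory of (2) that starts sufficiently near $\iota(M)$ approaches $\iota(M)$ exponentially fast.*

*(c) There is $\tau_0>0$ such that, for any steps $\tau_t\in(0,\tau_0]$ with $\sum_t\tau_t=\infty$, discrete iterates that start sufficiently near $\iota(M)$ stay near it and do not converge.*

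By (a), training on $\iota(M)$ traces exactly the orbits of $X$. The rule and the number of tasks stay fixed, however complicated $X$ is.

**Corollary 1.** *Theorem 2 applies to:*

1. *rule (3) whenever $h'$ is not of the form $Ce^{\kappa z}$, including every polynomial $h$ of degree at least two with nonnegative coefficients;*
2. *every nonconstant rule with $w(s\ell)=w(\ell)$ for all $s>0$, such as exponential weights with temperature proportional to the mean loss;*
3. *the rule $w_i\propto\exp\{1/(T\ell_i)\}$ of Kirchdorfer et al. (2024).*

**Remark 1.** Taking $X$ to be the suspension of a hyperbolic automorphism of the two-torus gives a chaotic attractor with 29 parameters. A vector field with zeros is covered by taking its product with a rotation of the circle.

Tao (2017, Proposition 1.10) constructs a diffeomorphism of a compact manifold for which a Turing machine halts with a given output exactly when a designated orbit enters a designated open set. This property passes to the suspension and is unaffected by speed. Training on two strongly convex tasks is therefore Turing complete in the same sense.

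Theorem 2 concerns an open set of initializations. Nonconvergence can also be made global.

**Theorem 3.** *If $w$ is not shift-invariant, there are admissible losses on $\mathbb R^2$ for which (2) has exactly one equilibrium and every other trajectory has a nonconstant periodic orbit as its limit set.*

### 3.3. A Sharp Threshold for Linear Models

The losses in Theorem 2 are designed functions. We now allow only the data of a ridge regression to be chosen. We take the simplest polynomial transformation, $h(z)=z^2$.

**Theorem 4.** *Let $w_i(\ell)=\ell_i/\sum_j\ell_j$.*

*(a) If $m\le4$, then for all least-squares losses, (2) has a unique equilibrium $\Theta^*$, and*
$$|\Theta(t)-\Theta^*|\le e^{-\lambda t}|\Theta(0)-\Theta^*|.$$

*(b) Let $m\ge5$ and $\varepsilon>0$. Let $\mathcal B$ be the open unit ball of $\mathbb R^k$, and let $X$ be a continuous vector field on $\overline{\mathcal B}$ with $\xi\cdot X(\xi)<0$ for $|\xi|=1$. Then there are admissible least-squares losses, a constant $\varsigma>0$, and a nonempty bounded open set $\mathcal U$ that is forward invariant under (2), with the following property. The set $\mathcal U$ is diffeomorphic to a product $\mathcal B\times\mathcal F$, and the projection $\pi:\mathcal U\to\mathcal B$ satisfies*
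$$\Big|\frac1\varsigma\frac{d}{dt}\pi(\Theta(t))-X(\pi(\Theta(t)))\Big|\le\varepsilon$$
*along every trajectory starting in $\mathcal U$, for all $t\ge0$.*

**Remark 2.** Part (b) approximates the vector field, whereas Theorem 2 is exact. The estimate holds for all time. For example, if $X$ has a trapping region without zeros and $\varepsilon$ is small, then an open set of initializations never converges.

### 3.4. Relation to Existing Studies

Convergence guarantees for task balancing usually come from a scalar objective (Li et al., 2021; Lin et al., 2024) or from a condition on how gradients are aggregated (Hu et al., 2026). Zhou et al. (2022) show that several gradient manipulation methods can fail because of sampling noise. Our examples are deterministic.

Complicated learning dynamics are known in games. Letcher (2021) gives two-player games on which many algorithms cycle, and Andrade et al. (2021; 2023) prove universality and Turing completeness for learning in large matrix games. In a game, each player moves its own variables against its own loss. In (2), all parameters descend one convex combination of the same strongly convex losses. We know of no earlier universality result in this setting.

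In consumer theory, a nonintegrable one-form admits closed curves along which it has a constant sign, called Ville cycles (Hurwicz & Richter, 1979). This suggests that a rule without an objective may cycle. It does not supply convex losses or realize a prescribed flow.

Our proofs use several known tools. The embedding by successive derivatives comes from Takens (1981) and Aeyels (1981). Placing the spectrum of a rank-one perturbation of a symmetric operator to obtain complicated dynamics follows Fiedler and Poláčik (1990). Lemma 2 is a Darboux-type normal form, and Theorem 4 uses first-order averaging. The main new steps are a bending construction that makes every loss strongly convex while keeping the dynamics exact, and the five-task construction of Lemma 5.

## 4. Conclusion

With normalized weights and weight decay, the exponential is the only non-affine transformation for which BMTL always converges on strongly convex tasks. Every other choice is universal. To retain convergence with such a choice, one can divide the weight decay by the same normalizer, which recovers the trajectories of problem (1).

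The results are worst-case: the examples may be ill-conditioned, and we make no claim about typical data. We have not treated rules with memory, or shift-invariant rules outside family (3) when $m\ge3$.

## References

- Aeyels, D. Generic observability of differentiable systems. *SIAM J. Control Optim.*, 1981.
- Andrade, G., Frongillo, R., and Piliouras, G. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
- Andrade, G., Frongillo, R., and Piliouras, G. No-regret learning in games is Turing complete. *EC*, 2023.
- Caruana, R. Multitask learning. *Machine Learning*, 1997.
- Chen, Z., Badrinarayanan, V., Lee, C.-Y., and Rabinovich, A. GradNorm: Gradient normalization for adaptive loss balancing in deep multitask networks. *ICML*, 2018.
- Fiedler, B. and Poláčik, P. Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. *Proc. Roy. Soc. Edinburgh A*, 1990.
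- Hu, Z., Ho, K., and Yu, Y. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- Hurwicz, L. and Richter, M. K. Ville axioms and consumer theory. *Econometrica*, 1979.
- Kirchdorfer, L. et al. Analytical uncertainty-based loss weighting in multi-task learning. *GCPR*, 2024.
- Letcher, A. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.
- Li, T., Beirami, A., Sanjabi, M., and Smith, V. Tilted empirical risk minimization. *ICLR*, 2021.
- Liang, S. and Zhang, Y. A simple general approach to balance task difficulty in multi-task learning. arXiv:2002.04792, 2020.
- Lin, X. et al. Smooth Tchebycheff scalarization for multi-objective optimization. *ICML*, 2024.
- Liu, S., Johns, E., and Davison, A. J. End-to-end multi-task learning with attention. *CVPR*, 2019.
- Pratt, J. W. Risk aversion in the small and in the large. *Econometrica*, 1964.
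- Takens, F. Detecting strange attractors in turbulence. *Lecture Notes in Mathematics* 898, 1981.
- Tao, T. On the universality of potential well dynamics. arXiv:1707.02389, 2017.
- Zhou, S. et al. On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*, 2022.

## Appendix

Throughout, $\beta=(1,\dots,1)\in\mathbb R^d$, and $O_j$ denotes a remainder of order $j$ at the origin.

### Lemma 1 and Its Proof

**Lemma 1.** *Let $A=\operatorname{diag}(A_1,\dots,A_d)$ have distinct real entries. Every real monic polynomial of degree $d$ is the characteristic polynomial of $J=-A+\beta a^\top$ for some $a\in\mathbb R^d$.*

**Proof.** We have
$$\det(sI-J)=\prod_j(s+A_j)-\sum_ja_j\prod_{i\ne j}(s+A_i).$$
The products in the sum form a basis of the polynomials of degree below $d$. $\square$

### Lemma 2 and Its Proof

**Lemma 2.** *If $w$ is not shift-invariant, there are $\ell^0\in(0,\infty)^m$, $p\in\mathbb R^m$ and $\gamma\in\mathbb R$ such that*
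$$\phi(x,c):=p\cdot w(\ell^0+xp+c\mathbf 1)=c-\gamma x+O_2.$$
*Moreover, there are smooth functions*
$$x(\nu,z)=\nu+O_2,\qquad c(\nu,z)=z-\nu z+\tfrac\gamma2\nu^2+O_3$$
*near $(0,0)$ that satisfy*
$$dc+\phi(x,c)\,dx=\frac{dz}{1+\nu}. \tag{4}$$

**Proof.** Choose $\ell^0$ with $Dw(\ell^0)\mathbf 1\ne0$. The entries of this vector sum to zero, so it is not parallel to $w(\ell^0)$. Hence some $p$ satisfies $p\cdot w(\ell^0)=0$ and $p\cdot Dw(\ell^0)\mathbf 1=1$. This gives the expansion of $\phi$, with $\gamma=-\phi_x(0,0)$.

Solve $C_x=-\phi(x,C)$ with $C(0,z)=z$. Then
$$C=z-xz+\tfrac\gamma2x^2+O_3,\qquad dC+\phi\,dx=C_z\,dz.$$
The function $\nu=1/C_z-1$ equals $x+O_2$, so $(\nu,z)$ are local coordinates. Express $x$ and $c=C$ in them. $\square$

We will use losses of the form $L=\ell^0+x(\Theta)p+c(\Theta)\mathbf 1$. For these losses,
$$V=-\nabla c-\phi(x,c)\nabla x-\lambda\Theta. \tag{5}$$

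### Lemma 3 and Its Proof

**Lemma 3.** *Let $(M,X)$ be as in Theorem 2 and let $n=2k+1$. For some smooth $\psi:M\to\mathbb R$, the map $\Psi=(\psi,X\psi,\dots,X^{n-1}\psi)$ embeds $M$ in $\mathbb R^n$.*

**Proof.** Embed $M$ in a Euclidean space, and let $\mathcal P$ be the space of polynomials of degree at most $2n+1$ there. By Hermite interpolation, $\mathcal P$ realizes arbitrary $n$-jets at any two distinct points of $M$.

Near each point there are coordinates with $X=\partial_1$. Thus, for $\xi\ne\xi'$, the linear map $\psi\mapsto\Psi(\xi)-\Psi(\xi')$ sends $\mathcal P$ onto $\mathbb R^n$. So does $\psi\mapsto d\Psi(v)$ for any nonzero tangent vector $v$, because the operators $\partial_v\partial_1^j$ have different orders.

The pairs $(\xi,\xi')$ and the vectors $v$ each range over a manifold of dimension $2k$. Therefore
$$\{(\psi,\xi,\xi'):\xi\ne\xi',\ \Psi(\xi)=\Psi(\xi')\},\qquad\{(\psi,v):v\ne0,\ d\Psi(v)=0\}$$
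are manifolds of dimension $\dim\mathcal P-1$. Their projections to $\mathcal P$ have measure zero. Any $\psi$ outside these projections gives an injective immersion of the compact manifold $M$. $\square$

### Lemma 4 and Its Proof

**Lemma 4.** *Suppose that the losses are admissible and that $V$ is tangent to a compact submanifold $M'$ without boundary. Near $M'$, let $\eta(\Theta)$ be $\Theta$ minus its nearest point on $M'$. One can add a common function to all losses so that they remain admissible, $V$ is unchanged on $M'$, and $\eta\cdot V\le-|\eta|^2$ near $M'$.*

**Proof.** In a tubular neighborhood, $\varrho=|\eta|^2/2$ is smooth, with $\nabla\varrho=\eta$ and $\nabla^2\varrho=P^\perp+O(|\eta|)$. Here $P^\perp$ is the normal projection at the nearest point.

For $\sigma>0$, put $s=\sqrt{\sigma^2+|\eta|^2}$. Since $P^\perp\succeq\eta\eta^\top/s^2$ and $|\eta|\le s$,
$$\nabla^2s=\frac1s\Big(\nabla^2\varrho-\frac{\eta\eta^\top}{s^2}\Big)\succeq-CI,$$
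with $C$ independent of $\sigma$. Also, $0\le s-\sigma\le|\eta|$ and $|\nabla s|\le1$.

Fix a cutoff $\chi\ge0$ that is supported in the tube and equals one near $M'$. The Hessian of $\chi\,(s-\sigma)$ is bounded below uniformly in $\sigma$. We can therefore fix $\alpha>0$ so that adding $\alpha\chi\,(s-\sigma)$ to all losses preserves admissibility for every $\sigma$.

Because the weights sum to one, the new field near $M'$ is
$$V-(\alpha/\sigma)\eta+O(|\eta|^2),$$
where the implied constant may depend on $\sigma$. Tangency gives $\eta\cdot V\le C'|\eta|^2$ for the old field. Choose $\sigma$ with $\alpha/\sigma>C'+2$, and then shrink the neighborhood. $\square$

### Proof for Theorem 1

For rule (3), put $\kappa_i=h''(\ell_i)/h'(\ell_i)$. Then
$$(Dw\,\mathbf 1)_i=w_i\Big(\kappa_i-\sum_jw_j\kappa_j\Big).$$
This vanishes for all $i$ and $\ell$ exactly when $h''/h'$ is a constant $\kappa$. In that case $w=\nabla U$, where $U=\kappa^{-1}\ln\sum_ie^{\kappa\ell_i}$ if $\kappa\ne0$, and $U$ is the mean if $\kappa=0$.

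For $m=2$, a shift-invariant rule has $w_1=\varphi(\ell_1-\ell_2)$ for some smooth $\varphi$. Then $w=\nabla U$ with $U=\ell_2+\int_0^{\ell_1-\ell_2}\varphi$. $\square$

### Proof for Theorem 2

Use the objects of Lemma 2, and set $n=2k+1$ and $d=2n$. The parameter space will have dimension $2d+1=8k+5$.

**Step 1: a nilpotent linear part.** Let $A=\operatorname{diag}(\lambda+1,\dots,\lambda+d)$. By Lemma 1, choose $a$ so that $J=-A+\beta a^\top$ is nilpotent. Its rank is at least $d-1$, so it consists of a single Jordan block. Since $\det J=0$, we have $a^\top A^{-1}\beta=1$. Hence $A^{-1}a$ spans the left kernel of $J$.

For $t>0$, put
$$g=t\beta,\qquad b=a/t-\gamma g.$$
Fix $t$ so small that $(A^{-1}a)\cdot b=a^\top A^{-1}a/t-\gamma t\ne0$. Then $b$ lies outside the range of $J$, so $b,Jb,\dots,J^{d-1}b$ is a basis.

Define the symmetric matrix
$$H=A-bg^\top-gb^\top-\gamma gg^\top.$$
It satisfies $J=-H-bg^\top$. In the coordinates $\theta=\sum_{j=1}^du_jJ^{d-j}b$, the system
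$$\dot\theta=J\theta+f(\theta)b \tag{6}$$
reads $\dot u_j=u_{j+1}$ for $j<d$, and $\dot u_d=f$.

**Step 2: encoding $X$ with a small function $f$.** Take $\psi$ and $\Psi$ from Lemma 3. There is a smooth, compactly supported $F:\mathbb R^n\to\mathbb R$ with $X^d\psi=F\circ\Psi$. For $\varepsilon>0$, define an embedding $\Phi:M\to\mathbb R^d$ by $u_j=\varepsilon^jX^{j-1}\psi$, and put
$$f=\varepsilon^{d+1}F(u_1/\varepsilon,\dots,u_n/\varepsilon^n).$$
Differentiation shows that $\Phi$ carries $\varepsilon X$ to the field (6). As $\varepsilon\to0$, the set $\Phi(M)$ shrinks to the origin, and
$$\|f\|_{C^2}=O(\varepsilon^{d+1-2n})=O(\varepsilon).$$

**Step 3: bending the parameter space.** Put
$$y=b\cdot\theta,\qquad\sigma=\frac1{2|b|},\qquad r(y)=y+\tfrac12\lambda\sigma^2y^2.$$
Near $\theta=0$, define
$$\nu_f(\theta)=\frac{g\cdot\theta-f(\theta)}{r'(y)},\qquad z(\theta)=\tfrac12\theta^\top H\theta-r(y).$$
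Write $\nu_0$ for the case $f=0$, and let $Q$ be the Hessian of $x(\nu_0(\theta),z(\theta))$ at $0$.

Since $I-\sigma^2bb^\top\succ0$, simultaneous diagonalization gives vectors $\alpha_1,\dots,\alpha_d$ and scalars $\kappa_1,\dots,\kappa_d$ with
$$\sum_j\alpha_j\alpha_j^\top=I-\sigma^2bb^\top,\qquad\sum_j\kappa_j\alpha_j\alpha_j^\top=Q.$$
Define $E:\mathbb R^d\to\mathbb R^{2d+1}$ by
$$E(\theta)=\Big(\frac1{\lambda\sigma}+\sigma y,\ \big(\cos(\alpha_j\cdot\theta),\ \sin(\alpha_j\cdot\theta)\big)_{j\le d}\Big).$$
Near $0$, this is an isometric embedding, and $\frac\lambda2|E(\theta)|^2=r(y)+\text{const}$.

Let $e_j$ be the unit vector of the $j$th cosine coordinate, and put $v_0=-\sum_j\kappa_je_j$. The vector $D^2E(0)(u,u)=-\sum_j(\alpha_j\cdot u)^2e_j$ is normal to the image of $E$ at $E(0)$, and
$$v_0\cdot D^2E(0)(u,u)=u^\top Qu. \tag{7}$$

Points near $E(0)$ can be written uniquely as $\Theta=E(\theta)+\eta$, with $\theta$ and $\eta$ small and $\eta$ normal at $E(\theta)$. For a constant $K$ to be chosen, put
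$$\hat\nu=\nu_f(\theta)+v_0\cdot\eta,\qquad\hat z=z(\theta)-\lambda(1+\nu_f(\theta))\,E(\theta)\cdot\eta+K|\eta|^2.$$
Set $\hat x=x(\hat\nu,\hat z)$ and $\hat c=c(\hat\nu,\hat z)$, and define the local losses
$$L^f=\ell^0+\hat xp+\hat c\,\mathbf 1.$$

By (4) and (5), $V=-\nabla\hat z/(1+\hat\nu)-\lambda\Theta$. At $\eta=0$, the normal components of these two terms cancel, so $V$ is tangent to the image of $E$. Since $E$ is isometric, the induced flow is
$$\dot\theta=-\frac{H\theta-r'(y)b}{1+\nu_f}-r'(y)b=\frac{J\theta+f(\theta)b}{1+\nu_f}. \tag{8}$$
This is (6) up to a positive factor.

**Step 4: convexity of each loss.** Take $f=0$. For a function $G$ near $E(0)$, the chain rule gives
$$\nabla^2G\,(DE\,u,DE\,u)=\nabla^2(G\circ E)(u,u)-\nabla G\cdot D^2E(u,u) \tag{9}$$
at the base point. We call this quadratic form the tangential Hessian of $G$.

For $G=\hat x$, the normal part of the gradient is $v_0$. By (7), (9) and the definition of $Q$, its tangential Hessian is zero.

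For $G=\hat c+\frac\lambda2|\Theta|^2$, the gradient is $-V(E(0))=0$. We have $\nabla\nu_0(0)=g$ and $\nabla z(0)=-b$. By (9) and the expansion of $c$ in Lemma 2, its tangential Hessian is
$$H+gb^\top+bg^\top+\gamma gg^\top=A.$$

Thus every $L_i^0$ has tangential Hessian $A-\lambda I\succeq I$. The constant $K$ enters $\nabla^2L_i^0(E(0))$ only through the term $2KP^\perp$, where $P^\perp$ is the normal projection. By the Schur complement criterion, we can fix $K$ so large that all these Hessians are positive definite.

**Step 5: extension to all parameters.** All balls in this step are centered at $E(0)$. Let $P_i$ be the second-order Taylor polynomial of $L_i^0$ there. Let $\chi_\rho$ be a rescaled cutoff that equals one on the ball $B_\rho$ and is supported in $B_{2\rho}$.

We have $\|\chi_\rho(L_i^0-P_i)\|_{C^2}=O(\rho)$. Fix $\rho$ so small that each $P_i+\chi_\rho(L_i^0-P_i)$ is strongly convex everywhere and positive on $\overline{B_{2\rho}}$.

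Let $W\ge0$ be a smooth convex function with bounded Hessian that vanishes exactly on $\overline{B_\rho}$. After multiplying $W$ by a large constant, the functions
$$L_i=P_i+\chi_\rho(L_i^f-P_i)+W$$
are admissible when $f=0$, and they are bounded below by a positive constant. They change by $O(\|f\|_{C^2})$ in the $C^2$ norm as $f$ varies near zero. Hence they are admissible for the function $f$ of Step 2 when $\varepsilon$ is small.

They equal $L_i^f$ on $B_\rho$, which contains $E(\Phi(M))$ for small $\varepsilon$. By (8), part (a) holds with
$$\iota=E\circ\Phi,\qquad\varsigma=\frac{\varepsilon}{1+\nu_f\circ\Phi}.$$

**Step 6: attraction and discrete steps.** Apply Lemma 4 to $\iota(M)$, which preserves (a). The function $\varrho=\frac12\operatorname{dist}(\cdot,\iota(M))^2$ then satisfies $\dot\varrho\le-2\varrho$ nearby. This proves (b).

Choose a closed tube $\{\varrho\le\varrho_0\}$ inside that neighborhood on which $V$ has no zero. On this tube, for small $\tau$, Taylor's theorem gives
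$$\varrho(\Theta+\tau V)\le(1-2\tau)\varrho(\Theta)+C\tau^2.$$
So all sufficiently small steps preserve the tube.

Suppose that the iterates converged to a point $\Theta_\infty$ in the tube. Then $V(\Theta_\infty)\cdot\Theta_t$ would eventually increase by at least $\tau_t|V(\Theta_\infty)|^2/2$ at each step. This is impossible, because the iterates are bounded and $\sum_t\tau_t=\infty$. This proves (c). $\square$

### Proof for Corollary 1

Items 1 and 3 follow from Theorem 1. For item 2, a rule that is both scale-invariant and shift-invariant satisfies
$$w(\ell)=w(\ell+s\mathbf 1)=w(\mathbf 1+\ell/s)\to w(\mathbf 1)\qquad(s\to\infty),$$
so it is constant. $\square$

### Proof for Theorem 3

Use $\ell^0,p,\gamma$ from Lemma 2. Let $A=\operatorname{diag}(\lambda+1,\lambda+2)$, and choose $a$ so that $J=-A+\beta a^\top$ has eigenvalues $1\pm\mathrm i$. Put $g=\gamma\beta-a$ and $\theta=\Theta+g/\lambda$. Fix $K$ larger than every $|p_i\beta+g|$ and every $|p_i||\beta|$.

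Let $W$ be smooth and convex, zero on $[0,\rho]$, and of slope $K$ on $[2\rho,\infty)$. Define $L=\ell^0+xp+c\mathbf 1$ by
$$x=\beta\cdot\theta,\qquad c=g\cdot\theta+\tfrac12\theta^\top(A-\lambda I)\theta+W(|\theta|).$$
Since $W(r)\ge K(r-2\rho)$, we have $L_i\ge\ell_i^0-2K\rho$. The losses are therefore admissible for small $\rho$.

For $\theta\ne0$, put $\kappa=W'(|\theta|)/|\theta|\ge0$. By (5),
$$V=-A\theta-\kappa\theta-\phi(x,c)\beta.$$
Because $|\phi|\le\max_i|p_i|$, we have $\theta\cdot V<0$ for $|\theta|\ge2\rho$. So all forward trajectories are bounded, and every equilibrium satisfies $|\theta|<2\rho$.

In this disk, $W(|\theta|)\le\kappa|\theta|^2\le K|\theta|$. The expansion of $\phi$ then gives
$$V=(J-\kappa I)\theta+O\big((1+\kappa)|\theta|^2\big),$$
uniformly for small $\rho$. Since $J$ has no real eigenvalue, there is $c_0>0$ such that
$$|(J-\kappa I)\theta|\ge c_0(1+\kappa)|\theta|\qquad\text{for all }\kappa\ge0.$$
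Hence $\theta=0$ is the only equilibrium when $\rho$ is small.

Its Jacobian is $J$, so it is a source and lies in the limit set of no other trajectory. The Poincaré–Bendixson theorem completes the proof. $\square$

### Lemma 5 and Its Proof

**Lemma 5.** *Let $w_i=\ell_i/\sum_j\ell_j$ and $m\ge5$. Let $A\succ0$, and let $q$ be a quadratic polynomial on $\mathbb R^d$ with positive definite Hessian. On any bounded set, the field*
$$\vartheta\mapsto-A\vartheta+q(\vartheta)\beta \tag{10}$$
*is a uniform limit of fields (2) for admissible least-squares losses, after affine changes of variables and constant rescalings of time.*

**Proof.** Replacing $L(\Theta)$ by $L(s\Theta)$ and $\lambda$ by $s^2\lambda$ only rescales space and time. We may therefore choose $\lambda$ freely.

Fix $K$ with $q+K>0$, and let $b=\beta/3$. For a small $\alpha>0$ and a center $\Theta_0$ to be chosen, set
$$\lambda=\rho=\alpha^2,\qquad\theta=\Theta-\Theta_0=\alpha^4\vartheta,\qquad y=b\cdot\theta,\qquad R=\tfrac\alpha2\theta^\top A\theta.$$
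Define
$$L_1=\big(1+\tfrac32y\big)^2+R,\qquad L_2=L_3=L_4=\rho\Big(1+\frac y{2\rho}\Big)^2+R,$$
$$L_5=\alpha^5(q(\vartheta)+K)+R,\qquad L_i=\alpha^6+R\quad(i>5).$$
These are admissible least-squares losses.

For bounded $\vartheta$, we have $y=O(\alpha^4)$, $y^2/\rho=O(\alpha^6)$, $R=O(\alpha^9)$ and $\nabla_\Theta(L_5-R)=O(\alpha)$. Hence
$$S:=\sum_iL_i=1+3\rho+6y+\alpha^5(q+K)+O(\alpha^6),$$
and
$$\begin{aligned}\sum_iL_i\nabla(L_i-R)&=(3+3\rho+18y)\,b+O(\alpha^6)\\&=\big(3S-6\rho-3\alpha^5(q+K)\big)\,b+O(\alpha^6).\end{aligned}$$

Divide by $S$ and add $\nabla R=\alpha^5A\vartheta$. Since $\rho/S=\rho/(1+3\rho)+O(\alpha^6)$, we obtain
$$\sum_iw_i\nabla L_i=c_\alpha b+\alpha^5(A\vartheta-q\beta)+O(\alpha^6),\qquad c_\alpha=3-\frac{6\rho}{1+3\rho}-3\alpha^5K.$$

Take $\Theta_0=-c_\alpha b/\lambda$. As $\lambda\theta=O(\alpha^6)$, equation (2) becomes
$$\dot\vartheta=\alpha\big(-A\vartheta+q(\vartheta)\beta+O(\alpha)\big).\qquad\square$$

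### Proof for Theorem 4

**Part (a).** Fix a point $\Theta$ and a direction $u$. Put $v_i=\nabla L_i\cdot u$ and $S=\sum_iL_i$. The quadratic $t\mapsto L_i(\Theta+tu)$ is positive, so
$$u^\top\nabla^2L_i\,u\ge\frac{v_i^2}{2L_i}.$$
The derivative of $w_i(L)$ along $u$ is $(v_i-w_i\,\mathbf 1\cdot v)/S$. Therefore
$$-u^\top DV\,u\ge\lambda|u|^2+\frac1S\Big(\frac32|v|^2-(\mathbf 1\cdot v)(w\cdot v)\Big).$$

The largest eigenvalue of $\frac12(\mathbf 1w^\top+w\mathbf 1^\top)$ is $\frac12(1+\sqrt m\,|w|)$. Since $|w|\le1$, it is at most $\frac32$ when $m\le4$. Thus $u^\top DV\,u\le-\lambda|u|^2$ everywhere. The flow contracts distances by the factor $e^{-\lambda t}$, which gives the claim.

**Part (b).** We design a system of the form (10) whose single scalar input carries many signals at different frequencies.

*Step 1: the design.* Decrease $\varepsilon$ so that $\xi\cdot X(\xi)<-\varepsilon$ on the unit sphere. Below, $n$ ranges over multi-indices in $\mathbb Z_{\ge0}^k$, $|n|$ is the sum of the entries, and $e_j$ is the $j$th unit multi-index. By the Weierstrass theorem, there are $N\ge2$ and real numbers $c_{j,n}$ such that the field
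$$\tilde X_j(\xi)=\sum_{|n|<N}c_{j,n}e^{2n\cdot\xi}$$
is within $\varepsilon/3$ of $X$ on $\overline{\mathcal B}$.

Take one complex variable $s_n$ for each $n$ with $1\le|n|\le N$. For $|n|\ge2$, fix an index $j(n)$ with $n_{j(n)}>0$. Given $\Gamma>0$, define
$$\sigma_{e_j}=c_{j,0},\qquad R_{e_j}=\sum_{0<|n|<N}c_{j,n}\,s_{n+e_j}\bar s_n,$$
$$\sigma_n=-\Gamma,\qquad R_n=\Gamma\,s_{e_{j(n)}}\,s_{n-e_{j(n)}}\qquad(|n|\ge2).$$
Let $Q=2\operatorname{Re}\sum_nR_n+K\sum_n|s_n|^2$, with $K$ so large that this real quadratic form is positive definite.

Choose $\omega\in(0,\infty)^k$ with rationally independent entries. For $\delta>0$, consider
$$\dot s_n=(\mathrm i\,n\cdot\omega+\delta\sigma_n)s_n+\delta Q(s). \tag{11}$$

This system is linearly conjugate to one of the form (10). To see this, let $d$ be twice the number of variables $s_n$, and let $A=\operatorname{diag}(1,\dots,d)$. By Lemma 1, we can give $J=-A+\beta a^\top$ the distinct nonreal eigenvalues $\delta\sigma_n\pm\mathrm i\,n\cdot\omega$.

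A left eigenvector $l_n$ for $\delta\sigma_n+\mathrm i\,n\cdot\omega$ satisfies $l_n^\top\beta\ne0$, since otherwise $A$ would have a nonreal eigenvalue. Normalize it by $l_n^\top\beta=1$. The coordinates $s_n=l_n^\top\vartheta$ then turn (10), with $q=a\cdot\vartheta+\delta Q$, into (11).

*Step 2: averaging.* Write $Q=\sum_\mu Q_\mu$, where the substitution $s_n\mapsto e^{\mathrm it\,n\cdot\omega}s_n$ multiplies $Q_\mu$ by $e^{\mathrm it\mu}$. The numbers $n\cdot\omega$ are positive and distinct, so $Q_{n\cdot\omega}=R_n$.

For small $\delta$, the map
$$s_n\mapsto s_n+\delta\sum_{\mu\ne n\cdot\omega}\frac{Q_\mu(s)}{\mathrm i\,(n\cdot\omega-\mu)}$$
is a near-identity diffeomorphism on any fixed ball. Differentiating it along (11) shows that it removes every term $\delta Q_\mu$ with $\mu\ne n\cdot\omega$ from the $n$th equation, up to $O(\delta^2)$. In the new variables, still denoted $s_n$, and in the time $\delta t$, we obtain
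$$s_n'=\Big(\frac{\mathrm i\,n\cdot\omega}\delta+\sigma_n\Big)s_n+R_n(s)+\mathrm{err}_n, \tag{12}$$
with $\mathrm{err}_n=O(\delta)$.

Now apply Lemma 5 after fixing $\delta$. It follows that, for each $\Gamma$, there are least-squares losses whose flow takes the form (12) on any prescribed bounded set, with errors as small as we wish.

*Step 3: the invariant region.* Put
$$\zeta_j=s_{e_j},\qquad\xi_j=\ln|\zeta_j|,\qquad\Delta_n=s_n-\zeta^n,$$
so that $\Delta_{e_j}=0$. Define
$$\mathcal U=\big\{|\xi|<1,\ \ |\Delta_n|<4^{|n|}\kappa\ \text{ for }2\le|n|\le N\big\},\qquad\pi=\xi.$$
This set is diffeomorphic to the product of $\mathcal B$, a torus and a polydisk.

On its closure, (12) gives
$$\xi'=\tilde X(\xi)+O(\kappa+|\mathrm{err}|),$$
with a constant independent of $\Gamma$ and $\delta$. Fix $\kappa\le1$ so small that its contribution is below $\varepsilon/3$.

For $|n|\ge2$ and $j=j(n)$, equation (12) also gives
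$$\Delta_n'=\frac{\mathrm i\,n\cdot\omega}\delta\Delta_n+\Gamma\big(\zeta_j\Delta_{n-e_j}-\Delta_n\big)+O(1).$$
The last term is bounded independently of $\Gamma$ and $\delta$, provided $|\mathrm{err}|\le1$. Since $|\zeta_j|<3$, on the face $|\Delta_n|=4^{|n|}\kappa$ we have
$$|\Delta_n|'\le-\Gamma\,4^{|n|-1}\kappa+O(1).$$
Fix $\Gamma$ so large that this is negative for every such $n$.

Finally, use Step 2 to make the errors so small that $|\xi'-X(\xi)|\le\varepsilon$ on $\overline{\mathcal U}$. Then $\xi\cdot\xi'<0$ on the face $|\xi|=1$. The field points strictly inward on every face, so $\mathcal U$ is forward invariant and the estimate holds for all time. The constant $\varsigma$ is the product of the time rescalings. $\square$
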